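# A Sherman–Morrison–Woodbury formula for small-norm solvers and a sharp threshold at $\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $A$ is numerically singular or rectangular, a useful solver is one that finds an accurate solution of small norm whenever there is one. We call a solver $C$-quasi-optimal if it minimizes $(\|f-Ay\|^2+\lambda^2\|y\|^2)^{1/2}$ to within a factor $C$ for every $f$. The truncated SVD has $C=\sqrt2$. We ask whether black-box solvers of this kind for $A$ and $A^T$ yield one for a rank-$r$ update $A+UV^T$.

For linear solvers in exact arithmetic, we give a correction of rank at most $2r$ that preserves the constant $C$, for all $A,U,V$. In floating-point arithmetic, $4r+1$ solves give the constant $200r^2C^3/(1-r\rho)^2$. Here $\rho\le\sqrt{C^2-1}$ measures how far the two solvers are from being adjoint. We assume that $r\rho<1$ and that, for normalized data, $\lambda$ is safely above the unit roundoff. No assumption is made on ranks or condition numbers. In particular, five solves suffice for a rank-one update whenever $C<\sqrt2$, even if the solvers are nonlinear.

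This threshold is sharp. If all that is known is $C\le\sqrt2$, then every deterministic algorithm that achieves a fixed constant needs $\Omega(\min\{n,1/\lambda\})$ solves and products in the worst case, even in exact arithmetic.

**Key words.** Sherman–Morrison–Woodbury formula; small-norm solution; regularization; rounding error analysis; query complexity.

## 1. Introduction

The Sherman–Morrison–Woodbury (SMW) formula
$$
(A+UV^T)^{-1}=A^{-1}-A^{-1}U(I+V^TA^{-1}U)^{-1}V^TA^{-1}
$$
turns a solver for $A$ into a solver for $B=A+UV^T$, where $U$ and $V$ have $r$ columns. Hashemi and Nakatsukasa [12] showed that it is unstable even for $r=1$. They traced the instability to systems $Bx=b$ in which $A$ is ill-conditioned and the solution has *small norm*. Such systems are the ones that matter in inverse problems and in approximation with frames. Their remedies are iterative refinement [12] and a modified formula with three solves [13]. Both assume a nonsingular $A$ with a backward stable solver.

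In those applications, however, $A$ is usually rectangular or singular to working precision. Backward stability then says little, since a huge multiple of a null vector has a tiny backward error for any $b$. One uses a regularized solver instead, and relies on a different guarantee [1, 7]. For $A\in\mathbb R^{m\times n}$ and a tolerance $\lambda>0$, let
$$
\Phi_A(y;f)=\big(\|f-Ay\|^2+\lambda^2\|y\|^2\big)^{1/2},\qquad K_A(f)=\min_y\Phi_A(y;f).
$$
We say that a map $S$ is a **$C$-quasi-optimal solver** for $A$ if
$$
\Phi_A(S(f);f)\le C\,K_A(f)\quad\text{for all } f. \tag{1.1}
$$
So if some vector of norm about $1$ has residual about $\lambda$, then $S$ finds such a vector. The Tikhonov operator $Z_\lambda=(A^TA+\lambda^2I)^{-1}A^T$ has $C=1$, and the SVD truncated at $\lambda$ has $C=\sqrt2$.

*Does a solver that finds small-norm solutions for $A$ give, in a few calls, one that finds them for $A+UV^T$?* We have not found this question in the literature.

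The answer depends on one more quantity. Let $S$ and $T$ be $C$-quasi-optimal for $A$ and $A^T$, respectively. Their **defect** is the least $\rho\ge0$ such that
$$
|g^TS(f)-f^TT(g)|\le \frac{2\rho}{\lambda}\,K_A(f)\,K_{A^T}(g)\quad\text{for all } f,g. \tag{1.2}
$$
This is a scaled version of the dot-product test for adjoints [6]. A matrix and its transpose have defect zero, and every pair has $\rho\le\sqrt{C^2-1}$. We prove the following.

1. In exact arithmetic, a linear solver can be updated with **no increase in $C$** (Theorem 3.1).
2. In floating-point arithmetic, Algorithm 2 is quasi-optimal for $B$ after **$4r+1$ solves**, provided that $r\rho<1$ and that, for normalized data, $\lambda$ is safely above the unit roundoff (Theorem 4.3). In exact arithmetic, $\rho<1$ suffices for every $r$, with a number of solves independent of $m,n,\lambda$ (Corollary 4.4). This includes all solvers with $C<\sqrt2$.
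3. For $C=\sqrt2$, and hence for $\rho\le1$, **no deterministic algorithm has such a bound**, even when $r=1$ (Theorem 5.3).

So the truncated SVD can be updated cheaply, but its guarantee (1.1) alone falls just short of implying this.

**Algorithm 1.** $\mathrm{CONJ}(A,S,T,Q)$. The matrix $Q$ has $k\in\{r,r+1\}$ orthonormal columns, and $Q_j$ consists of the first $j$. For $j=1,\dots,k$:

1. Find a unit vector $t_j\in\mathbb R^j$ with $w_i^TQ_jt_j=0$ for all $i<j$.
2. Set $f_j=Q_jt_j$ and $z_j=S(f_j)$.
3. If $j\le r$, set $s_j=f_j-Az_j$ and $w_j=s_j-T(A^Ts_j-\lambda^2z_j)$.

**Algorithm 2.** Small-norm SMW for $(A+UV^T)x\approx b$.

1. Compute thin QR factorizations $[U,\ b]=Q_UR_U$ and $V=Q_VR_V$.
2. Run $\mathrm{CONJ}(A,S,T,Q_U)$ and keep $z_1,\dots,z_{r+1}$.
3. Run $\mathrm{CONJ}(A^T,T,S,Q_V)$ and keep its vectors $w_1,\dots,w_r$, renamed $p_1,\dots,p_r$.
4. Compute a thin QR factorization $[z_1,\dots,z_{r+1},p_1,\dots,p_r]=QR$.
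5. Find the $c$ that minimizes $\|b-BQc\|^2+\lambda^2\|c\|^2$, and output $\hat x=Qc$.

Only the solve for $z_{r+1}$ depends on $b$, so each further right-hand side costs one solve.

Earlier work on singular or nearly singular $A$ addresses different problems. Meyer [15] and Riedel [17] update the exact pseudoinverse, with formulas that depend on exact range conditions. SVD updating [3, 4] works on the factors and does not use the solver as a black box. The same holds for the preconditioners of Avron, Ng and Toledo [2]. Chan [5], Govaerts [9], and Govaerts and Pryce [10] treat well-conditioned bordered systems with a nearly singular leading block. Our use of transposed solves to modify a right-hand side *before* it reaches the solver descends from their mixed block elimination [9, 10].

Two papers are closer to ours. Güttel, Nakatsukasa, Webb and Bloor Riley [11] give an SMW formula for full-rank least-squares problems. Applied to $A$ stacked on $\lambda I$, it covers the case $C=1$ of Theorem 3.1. A quasi-optimal solver, in contrast, need not be close to $Z_\lambda$. The AZ algorithm of Coppé, Huybrechs, Matthysen and Webb [7] solves $Bx\approx b$ given a matrix $Z$ for which $B-BZB$ has low numerical rank, as is the case here. Its residual bound [7, Lem. 2.2] carries the factor $\|I-BZ\|$, which in our setting can be of order $1/\lambda$.

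**Notation.** The norm $\|\cdot\|$ is the 2-norm, $\epsilon_M$ is the unit roundoff, and $(a,s)$ is the column vector with blocks $a$ and $s$. We write
$$\|y\|_A=\Phi_A(y;0)/\lambda=(\|y\|^2+\|Ay\|^2/\lambda^2)^{1/2}.$$
We often use the fact that $\Phi_A$ is a norm on pairs $(y,f)$.

## 2. Why the SMW formula fails for small-norm solvers

One might simply replace $A^{-1}$ in the SMW formula by the truncated SVD inverse $Z$. Take $A=\mathrm{diag}(1,0)$, $U=V=b=e_2$ and $\lambda<1$. Then $B=I$ and $K_B(b)\le\lambda$. But $Zb=ZU=0$, so the formula returns $0$, with residual $b$. Iterative refinement never leaves this point. The missing ingredient is a near-null vector of $A$ on which $V^T$ acts, and the vectors $p_i$ in Algorithm 2 supply it.

There is also the cancellation identified in [12]: $Zb$ and $ZU$ can have norm $1/\lambda$ while the solution has norm $1$. Step 1 of Algorithm 1 deals with this.

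We now collect some facts, which also hold with $A$ and $A^T$ interchanged. The SVD gives $K_A(f)^2=\lambda^2f^T(AA^T+\lambda^2I)^{-1}f$. Hence $K_A$ is the dual norm of $\|\cdot\|_{A^T}$, and
$$
|w^Tf|\le\|w\|_{A^T}K_A(f),\qquad \frac{\lambda\|f\|}{\sqrt{\|A\|^2+\lambda^2}}\le K_A(f)\le\|f\|,\qquad K_A(Ay)\le\lambda\|y\|. \tag{2.1}
$$
With $g=A^T(f-Ay)-\lambda^2y$, completing the square gives
$$
\Phi_A(y;f)^2-K_A(f)^2=\lambda^2\|y-Z_\lambda f\|_A^2=K_{A^T}(g)^2/\lambda^2. \tag{2.2}
$$

**Lemma 2.1.** *A map $S$ is $C$-quasi-optimal for $A$ if and only if*
$$
|g^T(S(f)-Z_\lambda f)|\le\sqrt{C^2-1}\;K_A(f)K_{A^T}(g)/\lambda\quad\text{for all } f,g. \tag{2.3}
$$
*Consequently, every $C$-quasi-optimal pair has defect $\rho\le\sqrt{C^2-1}$. Also, if a matrix $Z$ is $C$-quasi-optimal for $A$, then $Z^T$ is $C$-quasi-optimal for $A^T$.*

*Proof.* By (2.2), condition (1.1) says that $\lambda\|S(f)-Z_\lambda f\|_A\le\sqrt{C^2-1}\,K_A(f)$. By duality this is (2.3). The Tikhonov operator of $A^T$ is $Z_\lambda^T$, so adding the inequalities (2.3) for $S$ and $T$ bounds the defect. For a matrix $Z$, condition (2.3) is unchanged by transposition. ∎

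## 3. An update formula with no loss in the constant

We first treat a linear solver $Z\in\mathbb R^{n\times m}$ in exact arithmetic. Define
$$
W=Z^TV,\qquad E=V-A^TW,\qquad P=E-Z(AE-\lambda^2W),\qquad Y=[ZU,\ P].
$$

**Theorem 3.1.** *Let $A,U,V$ and $\lambda>0$ be arbitrary, and let the matrix $Z$ be $C$-quasi-optimal for $A$. Then*
$$
Z_B=Z+Y\begin{bmatrix}BY\\ \lambda Y\end{bmatrix}^{\dagger}\begin{bmatrix}I-BZ\\-\lambda Z\end{bmatrix} \tag{3.1}
$$
*is $C$-quasi-optimal for $B=A+UV^T$, with the same constant $C$.*

*Proof.* The vector $Z_Bb$ minimizes $\Phi_B(\cdot\,;b)$ over $Zb+\operatorname{range}(Y)$. It therefore suffices to find one $x$ in this affine space with $\Phi_B(x;b)\le CK_B(b)$. Put
$$
M=[A/\lambda,\ I],\qquad X=\begin{bmatrix}\lambda Z\\ I-AZ\end{bmatrix},\qquad H=\begin{bmatrix}E\\-\lambda W\end{bmatrix}.
$$
Then $K_A(f)=\min\{\|\xi\|:M\xi=f\}$ and $\|Xf\|=\Phi_A(Zf;f)$. So (1.1) is equivalent to $\|XM\|\le C$. Direct multiplication gives
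$$
MX=I,\qquad H^TX=\lambda(V^TZ-W^T)=0,\qquad \begin{bmatrix}V\\0\end{bmatrix}=H+\lambda M^TW. \tag{3.2}
$$

Let $x_*$ minimize $\Phi_B(\cdot\,;b)$, and set $\theta=V^Tx_*$ and $\xi_*=(\lambda x_*,\,b-Bx_*)$. Then $\|\xi_*\|=K_B(b)$ and $M\xi_*=b-U\theta$. Let $Hc$ be the orthogonal projection of $\xi_*$ onto $\operatorname{range}(H)$, and define
$$
\xi=Hc+XM(\xi_*-Hc).
$$
The two terms are orthogonal by (3.2). Since $C\ge1$,
$$
\|\xi\|^2\le\|Hc\|^2+C^2\|\xi_*-Hc\|^2\le C^2\|\xi_*\|^2 .
$$

Write $\xi=(\lambda x,s)$. The first two identities in (3.2) give $M\xi=M\xi_*$ and $H^T\xi=H^T\xi_*$. The third then gives $V^Tx=\theta$. Hence $s=b-U\theta-Ax=b-Bx$, so that $\Phi_B(x;b)=\|\xi\|\le CK_B(b)$. Finally, the first block of $\xi$ reads
$$x=Zb-ZU\theta+Pc/\lambda,$$
which lies in $Zb+\operatorname{range}(Y)$. ∎

Since $Z_B$ is again linear, the constant $C$ survives any number of successive updates in exact arithmetic. No rank decision is involved. In the example of Section 2 we get $P=e_2$, the missing direction. If $A$ and $B$ are invertible and $Z=A^{-1}$, then the search space contains the classical SMW solution.

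## 4. Rounding errors and nonlinear solvers

A computed solver is not exactly linear. We therefore analyze Algorithm 2 using only (1.1) and (1.2). In this section $S$ and $T$ are the maps *as computed*, and the two conditions are required only for floating-point inputs. Appendix A verifies them for standard solvers.

We assume
$$
\|A\|\le1,\qquad \|U\|\|V\|\le1,\qquad 0<\lambda\le1,\qquad 2r+1\le\min(m,n). \tag{4.1}
$$
The first two conditions are a choice of scale, so $\lambda$ is a relative tolerance. Put
$$
\delta=\epsilon_M/\lambda,\qquad \mu=1-r\rho,\qquad \Lambda=6rC/\mu .
$$
Here and in the appendix, $\mathcal O(\cdot)$ hides only factors polynomial in $m$ and $n$. Our standing hypothesis is
$$
\mu>0\qquad\text{and}\qquad \lambda\ge\pi(m,n)\,C^2\epsilon_M/\mu, \tag{4.2}
$$
where $\pi$ is a sufficiently large fixed polynomial. It makes every term $\mathcal O(C^2\delta/\mu)$ below as small as we need. Note that $\Lambda\ge6$.

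We use the standard floating-point model without underflow or overflow. A product of $A$ or $A^T$ with a vector $y$ is assumed to have error $\mathcal O(\epsilon_M)\|y\|$. All QR factorizations, and the least-squares problem in step 5, use Householder transformations. We need two standard facts [14, §19.3, Thms. 19.4 and 20.3].

* The computed factor $\hat Q$ of a matrix $N$ is within $\mathcal O(\epsilon_M)$ of a matrix $Q$ with exactly orthonormal columns such that $N+\Delta N=Q\hat R$. Each column of $\Delta N$ is $\mathcal O(\epsilon_M)$ relative to that column of $N$.
* The computed solution of a full-rank least-squares problem is exact for a matrix and right-hand side with relative perturbations $\mathcal O(\epsilon_M)$.

We take $t_1=1$. For $j>1$, we take $t_j$ to be the last column of the full orthogonal factor of $Q_j^T[w_1,\dots,w_{j-1}]$.

The first lemma concerns step 3 of Algorithm 1. Write
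$$\xi(f)=(\lambda S(f),\,f-AS(f)),\qquad \phi(f)=\|\xi(f)\|,$$
so that $K_A(f)\le\phi(f)\le CK_A(f)$.

**Lemma 4.1.** *Assume (4.1) and (4.2). Let $w$ be the vector computed in step 3 from $f$ and $z=S(f)$. Put $\phi=\phi(f)$ and $D=(\phi^2-K_A(f)^2)^{1/2}$. Then $\|w\|_{A^T}\le3C\phi$, and every floating-point vector $f'$ satisfies*
$$
|w^Tf'-\xi(f)^T\xi(f')|\le2\rho\,D\,K_A(f')+\mathcal O(C\delta)\,\phi\,\phi(f'). \tag{4.3}
$$

*Proof.* Let $s=f-Az$ and $g=A^Ts-\lambda^2z$ be the exact quantities. We have $\|s\|\le\phi$, $\|z\|\le\phi/\lambda$ and, by (2.1), $\|f\|\le\sqrt2\phi/\lambda$. So the computed quantities satisfy
$$
\hat s=s+\Delta s,\quad\|\Delta s\|=\mathcal O(\delta)\phi,\qquad \hat g=A^T\hat s-\lambda^2z+\Delta g,\quad\|\Delta g\|=\mathcal O(\delta)\lambda\phi .
$$
By (2.2), $K_{A^T}(g)=\lambda D$. By (2.1), $K_{A^T}(\hat g-g)\le\lambda\|\Delta s\|+\|\Delta g\|$. Thus
$$
K_{A^T}(\hat g)\le\lambda\big(D+\mathcal O(\delta)\phi\big). \tag{4.4}
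$$

Let $y=T(\hat g)$. Then $\lambda\|y\|\le\Phi_{A^T}(y;\hat g)\le C\lambda\phi(1+\mathcal O(\delta))$. Therefore $w=\hat s-y+\Delta w$ with $\|\Delta w\|=\mathcal O(C\epsilon_M)\phi$, and so $\|\Delta w\|_{A^T}=\mathcal O(C\delta)\phi$. Moreover,
$$
\big(\lambda(\hat s-y),\,A^T(\hat s-y)\big)=\big(\lambda\hat s,\,\lambda^2z-\Delta g\big)+\big(-\lambda y,\,\hat g-A^Ty\big).
$$
The two vectors on the right have norms $\lambda\phi(1+\mathcal O(\delta))$ and $\Phi_{A^T}(y;\hat g)$. Hence $\|w\|_{A^T}\le(1+C+\mathcal O(C\delta))\phi\le3C\phi$.

Now let $z'=S(f')$ and $s'=f'-Az'$. By (1.2) and (4.4),
$$
|y^Tf'-\hat g^Tz'|\le2\rho DK_A(f')+\mathcal O(\delta)\phi\,\phi(f').
$$
Also
$$
\hat s^Tf'-\hat g^Tz'=\hat s^Ts'+\lambda^2z^Tz'-\Delta g^Tz'=\xi(f)^T\xi(f')+\mathcal O(\delta)\phi\,\phi(f').
$$
Together with $|\Delta w^Tf'|\le\|\Delta w\|_{A^T}K_A(f')$, these give (4.3). ∎

The next lemma shows that the outputs of Algorithm 1 can be combined without harmful cancellation. In it, $Q$ is the exactly orthonormal matrix associated with the computed input $\hat Q$. We write $\tilde f_j=Q_jt_j$ for the exact product, $f_j$ for the computed one, and $\phi_j=\phi(f_j)$.

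**Lemma 4.2.** *Assume (4.1) and (4.2).*

*(a) For every $d\in\mathbb R^m$ there is $c\in\mathbb R^r$ such that*
$$
Q_r^T\Big(d-\sum_{i}c_iw_i/\phi_i\Big)=0,\qquad \sum_i|c_i|\,\|w_i\|_{A^T}/\phi_i\le1.1\,\Lambda\|d\|_{A^T}.
$$

*(b) If $k=r+1$, then every $f\in\operatorname{range}(Q)$ can be written as $f=\sum_jc_j\tilde f_j/\phi_j$ with $\|c\|_1\le2.5\,C\Lambda K_A(f)$.*

*Proof.* We have $\|f_j-\tilde f_j\|=\mathcal O(\epsilon_M)$ and $\|f_j\|=1+\mathcal O(\epsilon_M)$. So $\phi_j\ge\lambda/2$ by (2.1), and
$$
\|f_j-\tilde f_j\|=\mathcal O(\delta)\phi_j,\qquad 0.9/C\le K_A(\tilde f_j)/\phi_j\le1.1. \tag{4.5}
$$
Define $G_{ij}=w_i^T\tilde f_j/(\phi_i\phi_j)$ for $i\le r$ and $j\le k$, and let $G$ be the leading $r\times r$ block. The columnwise QR bound gives $|w_i^T\tilde f_j|=\mathcal O(\epsilon_M)\|w_i\|$ for $i<j$. Therefore
$$
G_{ij}=\mathcal O(C\delta)\qquad(i<j). \tag{4.6}
$$

Write $K_A(f_j)=\phi_j\cos\psi_j$ with $0\le\psi_j\le\pi/2$. By (4.3) and (4.5),
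$$
\Big|G_{ij}-\frac{\xi(f_i)^T\xi(f_j)}{\phi_i\phi_j}\Big|\le2\rho\sin\psi_i\cos\psi_j+\mathcal O(C\delta).
$$
The subtracted term is symmetric in $i,j$ and equals $1$ when $i=j$. Hence, for $i,j\le r$,
$$
G_{ii}\ge1-\rho-\mathcal O(C\delta),\qquad |G_{ij}-G_{ji}|\le2\rho\sin(\psi_i+\psi_j)+\mathcal O(C\delta).
$$
With (4.6), the off-diagonal entries of $(G+G^T)/2$ are at most $\rho+\mathcal O(C\delta)$ in modulus. By Gershgorin's theorem its eigenvalues are at least $1-r\rho-\mathcal O(C\delta)\ge\mu/2$. Thus $\|G^{-1}\|\le2/\mu$, and for every $e\in\mathbb R^r$,
$$
\|G^{-1}e\|_1,\ \|G^{-T}e\|_1\le(2r/\mu)\|e\|_\infty . \tag{4.7}
$$

(a) Since $G$ is nonsingular, $\tilde f_1,\dots,\tilde f_r$ form a basis of $\operatorname{range}(Q_r)$. The required equation is therefore $G^Tc=e$, where $e_j=\tilde f_j^Td/\phi_j$. By (2.1) and (4.5), $\|e\|_\infty\le1.1\|d\|_{A^T}$. Now use (4.7) and $\|w_i\|_{A^T}\le3C\phi_i$.

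(b) Take any $c\in\mathbb R^{r+1}$, and put $f=\sum_jc_j\tilde f_j/\phi_j$, $a=\sum_{j\le r}|c_j|$ and $h=|c_{r+1}|$. For each $i\le r$,
$$\Big|\sum_jG_{ij}c_j\Big|=|w_i^Tf|/\phi_i\le3CK_A(f).$$
By (4.6), (4.7) and (4.2),
$$
a\le\Lambda K_A(f)+\mathcal O(C\delta/\mu)\,h\le\Lambda K_A(f)+\frac{h}{100C}.
$$
The triangle inequality and (4.5) give $0.9h/C\le K_A(f)+1.1a$. Combining the two inequalities and using $\Lambda\ge6$, we get
$$h\le1.43\,C\Lambda K_A(f),\qquad a\le1.02\,\Lambda K_A(f).$$
This is the stated bound. It also shows that $f=0$ forces $c=0$, so the $\tilde f_j$ form a basis of $\operatorname{range}(Q)$. ∎

We can now prove the main result of this section.

**Theorem 4.3.** *Let $S$ and $T$ be $C$-quasi-optimal solvers for $A$ and $A^T$, possibly nonlinear, with defect $\rho$. Assume (4.1) and (4.2). Then Algorithm 2 makes $4r+1$ solver calls, and its floating-point output satisfies*
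$$
\Phi_B(\hat x;b)\le\frac{200\,r^2C^3}{(1-r\rho)^2}\,K_B(b).
$$

*Proof.* Every $x$ satisfies $\Phi_B(x;b)\ge\lambda\|x\|$ and, by (2.1), $\Phi_B(x;b)\ge\lambda\|b\|/\sqrt5$. This gives the following principle.

> (P) Perturbing $B$ by $\mathcal O(\epsilon_M)$, $b$ by $\mathcal O(\epsilon_M)\|b\|$, or $x$ by $\mathcal O(\epsilon_M)\|x\|$ multiplies $\Phi_B(x;b)$ by $1+\mathcal O(\delta)$.

By (P) and the backward error of step 1, we may assume that $b$ and the columns of $U$ lie in $\operatorname{range}(Q_U)$, and that the columns of $V$ lie in $\operatorname{range}(Q_V)$.

*The span contains a good vector.* Let $x_*$ minimize $\Phi_B(\cdot\,;b)$. Put $K=K_B(b)$ and $f_*=b-UV^Tx_*$. Then $f_*\in\operatorname{range}(Q_U)$ and $K_A(f_*)\le\Phi_A(x_*;f_*)=K$.

Expand $f_*$ as in Lemma 4.2(b), and set $x_1=\sum_jc_jz_j/\phi_j$. By (4.5), $\Phi_A(z_j;\tilde f_j)\le1.1\phi_j$. Hence
$$
\Phi_A(x_1;f_*)\le3C\Lambda K,\qquad\lambda\sum_j|c_j|\,\|z_j\|/\phi_j\le3C\Lambda K .
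$$
The difference $d=x_*-x_1$ satisfies $\lambda\|d\|_A\le K+3C\Lambda K\le4C\Lambda K$.

Apply Lemma 4.2(a) to step 3, where $A$ and $A^T$ are interchanged. After rescaling the coefficients, it gives $x_2=\sum_ic_i'p_i$ with
$$
V^Tx_2=V^Td,\qquad\lambda\sum_i|c_i'|\,\|p_i\|_A\le4.4\,C\Lambda^2K .
$$
Let $x=x_1+x_2$. Then $V^Tx=V^Tx_*$, so $\Phi_B(x;b)=\Phi_A(x;f_*)$. Write $x=\sum_la_ly_l$, where $y_1,\dots,y_{2r+1}$ are the columns factorized in step 4. Since $\Lambda\ge6$, we have shown that
$$
\Phi_B(x;b)\le5C\Lambda^2K,\qquad\lambda\sum_l|a_l|\,\|y_l\|\le5C\Lambda^2K. \tag{4.8}
$$

*Steps 4 and 5 find an equally good vector.* Let $Q$ be the exactly orthonormal matrix associated with step 4. Its range contains vectors $y_l+\Delta y_l$ with $\|\Delta y_l\|=\mathcal O(\epsilon_M)\|y_l\|$. By (4.8), the vector $\tilde x=\sum_la_l(y_l+\Delta y_l)\in\operatorname{range}(Q)$ satisfies
$$\Phi_B(\tilde x;b)\le5C\Lambda^2K(1+\mathcal O(\delta)).$$

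The computed $\hat c$ solves exactly a least-squares problem whose matrix is within $\mathcal O(\epsilon_M)$ of $\left[\begin{smallmatrix}BQ\\ \lambda I\end{smallmatrix}\right]$ and whose right-hand side is within $\mathcal O(\epsilon_M)\|b\|$ of $(b,0)$. As in (P), its residual norm at every $c$ is $(1+\mathcal O(\delta))\Phi_B(Qc;b)$. Thus $\Phi_B(Q\hat c;b)\le(1+\mathcal O(\delta))\Phi_B(\tilde x;b)$.

The error in forming $\hat x$ is covered by (P). Finally, $5C\Lambda^2=180r^2C^3/\mu^2$, and by (4.2) the accumulated factor $1+\mathcal O(\delta)$ is at most $10/9$. ∎

For $r=1$ and $C<\sqrt2$, Lemma 2.1 gives $\rho<1$. So under (4.1) and (4.2), five solves suffice with no information about the solvers beyond (1.1). The same threshold holds for every rank if we first improve the solvers.

**Corollary 4.4.** *Assume (4.1), exact arithmetic, and $\rho<1$; the last condition holds whenever $C<\sqrt2$. Let*
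$$N=\lceil18C^2(1-\rho)^{-2}\log(2rC)\rceil.$$
*Then at most $(4r+1)(2N+1)$ solver calls, and a constant multiple of that many products with $A$ and $A^T$, produce an $x$ with $\Phi_B(x;b)\le1200\,r^2K_B(b)$.*

*Proof.* Given $f$, start from $y=S(f)$ and repeat the following step $N$ times. Form $g=A^T(f-Ay)-\lambda^2y$, and stop if $g=0$. Apply Lemma 4.1 to $A^T$, with $r=1$, $\delta=0$, and both vectors equal to $g$. Since $2DK_{A^T}(g)\le\phi^2$, two solves produce a vector $p$ with
$$
g^Tp\ge(1-\rho)\phi^2\ge\gamma\,K_{A^T}(g)\|p\|_A,\qquad\gamma=\frac{1-\rho}{3C}.
$$
An exact line search along $p$ lowers $\Phi_A(y;f)^2$ by $(g^Tp)^2/(\lambda\|p\|_A)^2$. By (2.2), it multiplies $\Phi_A(y;f)^2-K_A(f)^2$ by at most $1-\gamma^2$.

After $N$ steps we have a solver whose constant $C'$ satisfies $C'^2-1\le C^2e^{-N\gamma^2}\le1/(4r^2)$. Do the same for $T$. By Lemma 2.1 the new pair has defect at most $1/(2r)$. Now apply Theorem 4.3 with $\epsilon_M=0$, and note that $800\,(5/4)^{3/2}<1200$. ∎

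## 5. Sharpness of the threshold

Consider a deterministic algorithm that knows $u,v,b,\lambda$ and works in exact arithmetic. It learns about $A$ through *calls*. Each call returns one of $Ay$, $A^Tw$, $S(f)$, $T(g)$ for a vector of the algorithm's choice.

We hide a bidiagonal matrix in adaptively chosen bases. This is the resisting-oracle method of Nemirovsky and Yudin [16]; see [8, 18] for recent lower bounds on algorithms that use products only. The new difficulty is that we must also answer *solves*. We construct a matrix for which the part already revealed always contains a $\sqrt2$-quasi-optimal answer. Its entries are modeled on a classical ladder network with matched image impedances.

Let $0<\lambda<1/2$ and $L\ge2$. Put $\alpha=1/2$ and $\beta=\sqrt{\alpha^2-\lambda^2}$. Given orthonormal systems $u_0,\dots,u_L$ and $v_0,\dots,v_L$ in $\mathbb R^n$, define
$$
A=\sum_{j=1}^Lu_j(\alpha_jv_{j-1}-\beta_jv_j)^T,\qquad\alpha_1=\sqrt{\alpha\lambda},\quad\beta_L=\sqrt{\lambda(\alpha-\lambda)}, \tag{5.1}
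$$
with $\alpha_j=\alpha$ for $j>1$ and $\beta_j=\beta$ for $j<L$. All these entries are at most $1/2$, so $\|A\|\le1$. Let
$$\mathcal V_k=\operatorname{span}(v_0,\dots,v_k),\qquad \mathcal U_k=\operatorname{span}(u_1,\dots,u_k),\qquad \mathcal K_k=\mathcal V_k\times\mathcal U_k.$$
The subspaces
$$
\mathcal N=\{(a,s):Aa+\lambda s=0\},\qquad\mathcal R=\{(a,s):\lambda a=A^Ts\}
$$
are orthogonal complements in $\mathbb R^{2n}$.

**Lemma 5.1.** *For $0\le k<L$ there are vectors $\zeta\in\mathcal K_k$ and $\zeta'\perp\mathcal K_k$ such that $\zeta+\zeta'\in\mathcal N$, $\zeta-\zeta'\in\mathcal R$ and $\|\zeta\|=\|\zeta'\|>0$.*

*Proof.* Put $\tau_j=(\beta/(\alpha+\lambda))^{|j-k|}$ for $0\le j\le L$. Below, upper signs apply when $j\le k$ and lower signs when $j>k$. Since $\beta^2=(\alpha+\lambda)(\alpha-\lambda)$, for $1\le j\le L$ we have
$$
\beta\tau_j=(\alpha\pm\lambda)\tau_{j-1},\qquad\beta\tau_{j-1}=(\alpha\mp\lambda)\tau_j .
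$$
Set $a_0=\sqrt{\alpha/\lambda}\,\tau_0$, $a_L=\sqrt{(\alpha-\lambda)/\lambda}\,\tau_{L-1}$, and $a_j=\tau_j$ otherwise. Define
$$
\zeta=\Big(\sum_{j=0}^ka_jv_j,\ \sum_{j=1}^k\tau_{j-1}u_j\Big),\qquad\zeta'=\Big(\sum_{j>k}a_jv_j,\ -\sum_{j>k}\tau_{j-1}u_j\Big).
$$

We have $\alpha_1a_0=\alpha\tau_0$ and $\beta_La_L=(\alpha-\lambda)\tau_{L-1}=\beta\tau_L$. So for $1\le j\le L$, the coefficient of $u_j$ in $A\sum_ia_iv_i$ is $\alpha\tau_{j-1}-\beta\tau_j=\mp\lambda\tau_{j-1}$. This says that $\zeta+\zeta'\in\mathcal N$.

The coefficient of $v_j$ in $A^T\sum_i\tau_{i-1}u_i$ is

* $\alpha_1\tau_0=\lambda a_0$ for $j=0$;
* $\alpha\tau_j-\beta\tau_{j-1}=\pm\lambda a_j$ for $0<j<L$;
* $-\beta_L\tau_{L-1}=-\lambda a_L$ for $j=L$.

This says that $\zeta-\zeta'\in\mathcal R$. Finally, $\mathcal N\perp\mathcal R$ gives $\|\zeta\|=\|\zeta'\|$, and $\zeta\neq0$ because $a_0>0$. ∎

**Lemma 5.2.** *Let $1\le k<L$. If $f\perp u_{k+1},\dots,u_L$ and $g\perp v_{k+1},\dots,v_L$, then*
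$$
\min_{y\in\mathcal V_{k-1}}\Phi_A(y;f)\le\sqrt2\,K_A(f),\qquad\min_{w\in\mathcal U_k}\Phi_{A^T}(w;g)\le\sqrt2\,K_{A^T}(g).
$$

*Proof.* A component of $f$ orthogonal to $\mathcal U_L$ adds the same amount to $\Phi_A^2$ and to $K_A^2$. So we may assume $f\in\mathcal U_k$, and likewise $g\in\mathcal V_k$. The spaces
$$
\mathcal N_k=\{(\lambda y,-Ay):y\in\mathcal V_{k-1}\}\subset\mathcal N,\qquad\mathcal R_k=\{(A^Tw,\lambda w):w\in\mathcal U_k\}\subset\mathcal R
$$
lie in $\mathcal K_k$, and each has dimension $k$. Both are orthogonal to $\zeta'$, and hence to $\zeta$ by Lemma 5.1. Since $\dim\mathcal K_k=2k+1$, every $e\in\mathcal K_k$ has an orthogonal decomposition
$$e=e_N+e_R+c\,\zeta,\qquad e_N\in\mathcal N_k,\quad e_R\in\mathcal R_k.$$
The projection of $e$ onto $\mathcal R$ is $e_R+c(\zeta-\zeta')/2$. Therefore
$$
\operatorname{dist}(e,\mathcal N_k)^2=\|e_R\|^2+c^2\|\zeta\|^2\le2\big(\|e_R\|^2+\tfrac12c^2\|\zeta\|^2\big)=2\operatorname{dist}(e,\mathcal N)^2 .
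$$
For $e=(0,f)$ this is the first inequality. The second follows by exchanging $\mathcal N$ and $\mathcal R$ and taking $e=(g,0)$. ∎

**Theorem 5.3.** *Let $0<\lambda<1/2$, $q\ge1$ and $n\ge2q+3$, and let $u=b$ and $v$ be unit vectors in $\mathbb R^n$. For every deterministic algorithm that makes at most $q$ calls, there are a matrix $A\in\mathbb R^{n\times n}$ with $\|A\|\le1$, and $\sqrt2$-quasi-optimal solvers $S,T$ with defect at most $1$, such that $B=A+uv^T$ and the output $x$ satisfy*
$$
K_B(b)\le\sqrt2\,\lambda,\qquad\|b-Bx\|\ge\sqrt{\frac{\lambda}{2(q+2)}} .
$$
*Hence an algorithm that guarantees $\Phi_B(x;b)\le\omega K_B(b)$ for all such $n\times n$ problems needs*
$$
q\ge\min\Big\{\frac{n-2}{2},\ \frac1{4\omega^2\lambda}-2\Big\}.
$$

*Proof.* We may assume that exactly $q$ calls are made. Take $A$ as in (5.1), with $L=q+1$, $u_0=u$ and $v_0=v$. The remaining basis vectors are chosen as the algorithm runs.

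When the $k$th vector is submitted, choose unit vectors $u_k\perp u_0,\dots,u_{k-1}$ and $v_k\perp v_0,\dots,v_{k-1}$, both orthogonal to all $k$ vectors submitted so far. Treat the output $x$ as the $L$th submitted vector. The choices are possible because $2L<n$.

The $k$th submitted vector is thus orthogonal to all $u_j,v_j$ with $j\ge k$. Its products with $A$ and $A^T$ depend only on basis vectors of index at most $k$, so we can return them exactly. To a solver call we return the corresponding minimizer in Lemma 5.2, which also depends only on those basis vectors. If a solver call is repeated, we repeat the earlier answer. On inputs that are never submitted, we let $S$ and $T$ be the Tikhonov solvers.

By Lemma 5.2, $S$ and $T$ are $\sqrt2$-quasi-optimal for the final $A$. By Lemma 2.1 their defect is at most $1$. Since the algorithm is deterministic, it outputs $x$ when run with this $A,S,T$.

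*A good solution exists.* Use Lemma 5.1 with $k=0$, so that $\zeta=(a_0v_0,0)$. Let $x_*$ be the first block of $(\zeta+\zeta')/a_0$. Then $v^Tx_*=1$, so $b-Bx_*=-Ax_*$. Since $\zeta+\zeta'\in\mathcal N$,
$$\Phi_B(x_*;b)=\lambda\|\zeta+\zeta'\|/a_0=\sqrt2\,\lambda.$$

*The output is poor.* Let $w=\sum_{j=1}^L(\beta/\alpha)^{j-1}u_j$. Then $A^Tw$ is $\alpha_1v_0$ plus a multiple of $v_L$. Since $x\perp v_L$,
$$
(\alpha_1u_0-w)^T(b-Bx)=\alpha_1(1-v_0^Tx)+w^TAx=\alpha_1 .
$$
Now $\alpha_1^2=\lambda/2$ and $\|\alpha_1u_0-w\|^2\le q+2$, so the Cauchy–Schwarz inequality gives the residual bound.

For the last claim, either $n\le2q+2$, or the two bounds apply and give $\omega\ge1/(2\sqrt{\lambda(q+2)})$. ∎

For comparison, the standard convergence bound shows that conjugate gradients on $(B^TB+\lambda^2I)x=B^Tb$ reaches $\omega=\sqrt2$ in exact arithmetic with a constant times $\lambda^{-1}\log(2/\lambda)$ products and no solves. So for fixed $\omega$ and large $n$, solvers known only to satisfy (1.1) with $C=\sqrt2$ save at most a logarithmic factor in the worst case.

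**Summary and limitations.** For a rank-one update, five solves suffice when $C<\sqrt2$, or more generally when $\rho<1$, subject to (4.1) and (4.2). Neither strict inequality can be relaxed. The solvers in Theorem 5.3 are nonlinear, so that theorem does not restrict the truncated SVD itself. We have not optimized the constant in Theorem 4.3 or the polynomial in (4.2), and we report no numerical experiments. We do not know whether Theorem 5.3 extends to randomized algorithms.

## Appendix A. Standard solvers have small defect

**Proposition A.1.** *Let $\|A\|\le1$ and $0<\lambda\le1$, and let the matrix $Z$ be $C_0$-quasi-optimal for $A$. Suppose that the computed solver satisfies*
$$
S(f)=Z(f+\Delta f)+\Delta y,\qquad\|\Delta f\|+\|\Delta y\|=\mathcal O(\epsilon_M)\big(\|f\|+\|S(f)\|\big), \tag{A.1}
$$
*and that $T$ is related to $Z^T$ in the same way. If $C_0\delta$ is below a suitable inverse polynomial in $m$ and $n$, then $S$ and $T$ have constant $C\le C_0+\mathcal O(C_0^2\delta)$ and defect $\rho=\mathcal O(C_0^2\delta)$.*

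*Proof.* By (1.1) and (2.1), we have $\|Zf\|\le C_0K_A(f)/\lambda$, $\|Z\|\le C_0/\lambda$ and $\|f\|\le\sqrt2K_A(f)/\lambda$. So $\sigma=\|f\|+\|S(f)\|$ satisfies
$$\sigma\le(C_0+\sqrt2)K_A(f)/\lambda+\mathcal O(C_0\delta)\sigma.$$
Hence $\|\Delta f\|+\|\Delta y\|=\mathcal O(C_0\delta)K_A(f)$. Since $\lambda\|Z\Delta f\|_A\le\Phi_A(Z\Delta f;\Delta f)+\|\Delta f\|$, we obtain
$$
\lambda\|S(f)-Zf\|_A\le(C_0+1)\|\Delta f\|+\sqrt2\|\Delta y\|=\mathcal O(C_0^2\delta)K_A(f).
$$
The analogous bound holds for $T$. The triangle inequality now bounds $C$, and (2.1) together with $g^TZf=f^TZ^Tg$ bounds $\rho$. ∎

We give two examples. In both, the computed factors are within $\mathcal O(\epsilon_M)$ of exact factors of a matrix $A+\Delta A$ with $\|\Delta A\|=\mathcal O(\epsilon_M)$, and $Z$ is formed from those exact factors. Passing from $A+\Delta A$ to $A$ multiplies the constant by $1+\mathcal O(\delta)$. Condition (A.1) follows from the usual error bounds for orthogonal transformations and for diagonal or triangular solves.

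*Truncated SVD.* A component $f_i$ along a left singular vector contributes $\lambda^2f_i^2/(\sigma_i^2+\lambda^2)$ to $K_A(f)^2$. Its contribution to $\Phi_A(Zf;f)^2$ is $\lambda^2f_i^2/\sigma_i^2$ if $\sigma_i\ge\lambda$, and $f_i^2$ otherwise. The ratio is at most $2$, with equality at $\sigma_i=\lambda$. So the computed solvers have $C\le\sqrt2+\mathcal O(\delta)$ and $\rho=\mathcal O(\delta)$. Under (4.1), Theorem 4.3 therefore applies once $\lambda/\epsilon_M$ exceeds a fixed polynomial in $m$ and $n$.

*Truncated pivoted QR.* Let $A\Pi=Q\left[\begin{smallmatrix}R_{11}&R_{12}\\0&R_{22}\end{smallmatrix}\right]$ with $R_{11}$ nonsingular. Let $Z=\Pi_1R_{11}^{-1}Q_1^T$, where $\Pi_1$ and $Q_1$ are the leading block columns. The best constant is $\|XM\|$, as in Section 3. The four blocks of $XM$ are $ZA$, $\lambda Z$, $(A-AZA)/\lambda$ and $I-AZ$. Hence
$$
C_0\le2+\|R_{11}^{-1}R_{12}\|+\lambda\|R_{11}^{-1}\|+\|R_{22}\|/\lambda ,
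$$
which is moderate whenever the factorization is strongly rank-revealing at level $\lambda$.
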